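\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Global minimization in TGV data assimilation]{Global minimization in TGV-regularized variational data assimilation for Burgers' equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study variational data assimilation with total generalized variation (TGV) regularization for the semi-implicit upwind discretization of the inviscid Burgers equation. De los Reyes and Loayza proved convergence of a Newton-type method to stationary points of a smoothed version of this problem. We give a deterministic method that approximates the \emph{global} minimum, with or without smoothing, in time quasi-polynomial in the grid size, the size of the data and the inverse accuracy. The number of observations, the residual and the Courant number are arbitrary. We assume an unforced equation, uncorrelated observation errors and a banded inverse background covariance, and we prove that the problem becomes strongly NP-hard if any one of these three hypotheses is dropped.
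\end{abstract}
\maketitle

\section{Introduction}

Variational data assimilation estimates the initial state of an evolution equation by minimizing a cost that combines observations with a previous forecast. The cost is a negative log-posterior, so the maximum a posteriori estimator is its global minimizer. For nonlinear dynamics the cost is in general nonconvex, and a stationary point need not be this estimator.

In order to reconstruct sharp fronts, De los Reyes and Loayza \cite{DL} added a second-order total generalized variation term \cite{BKP} to the 4D-VAR cost of the discretized inviscid Burgers equation. Their problem is
\begin{equation}\label{eq:P}
\begin{aligned}
\min_{(u,w)\in\mathbb R^n\times\mathbb R^{n-1}}J_\gamma(u,w)={}&\tfrac12(\mathcal H\mathbf y(u)-\mathbf z)^TR^{-1}(\mathcal H\mathbf y(u)-\mathbf z)+\tfrac12(u-u^b)^TB^{-1}(u-u^b)\\
&+\tfrac\mu2w^Tw+\alpha\sum_{i=1}^{n-1}H_\gamma(D_iu-w_i)+\beta\sum_{i=1}^{n-1}H_\gamma(E_iw).
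\end{aligned}
\end{equation}
Here $\mathbf y(u)$ is the state over $N$ time steps, $\mathcal H$ selects the observed grid values, $D$ and $E$ are difference matrices, and $H_\gamma$ is a Huber regularization of $H_\infty=|\cdot|$. Their main result is that, for $\gamma<\infty$ and $\mu>0$, the accumulation points of a globalized Newton-type method are stationary. The analysis uses a sign condition on the gradient of the state, a restriction on the time step and a small residual \cite[Lemmas 1, 4 and 5]{DL}.

Later Newton methods for nonsmooth problems have stronger guarantees \cite{LeAP,ZOM}, but these concern stationarity unless convexity or a Polyak--\L ojasiewicz inequality is assumed. For the viscous Burgers equation, uniqueness of critical points is known for short windows \cite{White} and, on bounded sets, for long ones \cite{Cox}. Multiple minima were observed numerically in \cite{Apte}. For inviscid equations, \cite{CP,EZ} characterize the initial data that produce a fully observed terminal profile. Polynomial-time estimators exist for some elliptic inverse problems under stability and statistical hypotheses \cite{Wang}. General global methods based on tree-width \cite{BM} need no such hypotheses, but a space-time grid has tree-width at least $\min\{n,N\}$, so their cost is exponential. We know of no earlier subexponential bound for the global solution of \eqref{eq:P}.

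In this paper we replace stationarity by global optimality. Let $\Lambda$ bound $n$, $N$, $1/\varepsilon$ and the size of the data. If the equation is unforced, $R$ is diagonal and $B^{-1}$ has bandwidth $b$, we compute $(u,w)$ with
\[
J_\gamma(u,w)\le\min J_\gamma+\varepsilon\qquad\text{in}\qquad\Lambda^{O(b+\log^2\Lambda)}\text{ operations}
\]
(Theorem~\ref{th:main}). The bound is uniform in $\gamma$, includes $\gamma=\infty$ and $\mu=0$, and needs none of the three conditions from \cite{DL} quoted above. The covariances in the experiments of \cite{DL} are diagonal. Our structural hypotheses are not made in \cite{DL}, but each of them is needed for a global result of this kind, unless all of NP can be solved in quasi-polynomial time (Theorem~\ref{th:hard}). These are complexity results for the discrete problem. The constants are large and we do not propose a practical solver. Whether polynomial time is possible remains open.

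Several tools are borrowed. Discrete Cole--Hopf transformations go back to Hirota \cite{Hirota}. Coalescing walks driven by ratios of partition functions come from the theory of directed polymers \cite{GRSY}. Cutting a planar graph along the paths of a spanning tree is due to Lipton and Tarjan \cite{LT}, and long paths with short summaries were used in this way by Thorup \cite{Thorup}. We also use expansions on geometrically graded intervals as in the multipole method \cite{GR}, and Nisan's generator \cite{Nisan}. The new point is that, along suitable backward characteristics, the transformed state is described by $O(\log^3\Lambda)$ bits, however rough the initial condition is.

Section 2 linearizes the discrete state equation, and Section 3 reduces \eqref{eq:P} to a finite problem with local constraints. The method and its convergence analysis are given in Section 4. The last section contains instances with many local minima and the hardness results.

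\section{Discretize--then--optimize approach}

This section collects the properties of the scheme and of the cost. Throughout, $\|\cdot\|$ is the maximum norm, $n\ge2$, $N\ge1$, $\nu=n+N$ and $\lambda=\Delta t/h$. The constants $C$ and those in $O(\cdot)$ are absolute.

\subsection{Discretization of the Burgers equation}
For $y_t+yy_x=f$ we take the semi-implicit scheme \cite[(5)]{DL}, with the upwind differences indicated in \cite[Remark 1]{DL}:
\begin{equation}\label{eq:scheme}
y_i^j+\lambda|y_i^{j-1}|\,(y_i^j-y_{i'}^j)=y_i^{j-1}+\Delta t\,f_i^j,\qquad 1\le i\le n,\quad1\le j\le N.
\end{equation}
Here $y^0=u$, $y_0^j=y_{n+1}^j=0$, and $i'=i-1$ if $y_i^{j-1}\ge0$, while $i'=i+1$ otherwise. We call $(i,j)$, with $1\le i\le n$ and $0\le j\le N$, the \emph{node} in column $i$ and row $j$.

\begin{lemma}\label{lm:state}
The scheme has a unique solution, and $\|y^j\|\le\|y^{j-1}\|+\Delta t\|f^j\|$. Two solutions with the same forcing satisfy
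$\|y^j-\tilde y^j\|\le(1+2\lambda\|y^j\|)\,\|y^{j-1}-\tilde y^{j-1}\|$.
\end{lemma}
\begin{proof}
Write the left side of \eqref{eq:scheme} as $A(y^{j-1})y^j$. In each row of $A(y)$ the diagonal entry exceeds the sum of the other moduli by at least $1$, so $\|A(y)^{-1}\|\le1$. Splitting $y_i$ into positive and negative parts gives $\|A(y)-A(\tilde y)\|\le2\lambda\|y-\tilde y\|$. The last claim follows from
\[
A(\tilde y^{j-1})(y^j-\tilde y^j)=y^{j-1}-\tilde y^{j-1}+\big(A(\tilde y^{j-1})-A(y^{j-1})\big)y^j.\qedhere
\]
\end{proof}

Suppose that $u$ has no zero entry, and let $\sigma_i=\operatorname{sign}u_i$ and $i'=i-\sigma_i$. A \emph{block} is a maximal interval of columns of equal sign. Its \emph{head} is the unique column $p$ in it for which $p'$ lies outside the block. Set $v_i^j=\lambda|y_i^j|$ and define the \emph{potential}
\[
\phi(i,j)=c_i\prod_{k=1}^j(1+v_i^k),\qquad
c_i=\begin{cases}1&\text{if $i$ is a head},\\(1+1/v_i^0)\,c_{i'}&\text{otherwise}.\end{cases}
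\]
Clearly $\phi\ge1$. For $v,v'\ge0$ we also put
\begin{equation}\label{eq:Phi}
\Phi_j(v,v')=\prod_{k=1}^j\Big(1+\frac{v}{1+k(v+v')}\Big)\in[1,j+1].
\end{equation}

\begin{proposition}\label{pr:hopf}
Let $f=0$ and let $u$ have no zero entry. For a head $p$ we have $\phi(p,j)=\Phi_j(v_p^0,v_{p'}^0)$. In all other columns
\begin{equation}\label{eq:pascal}
\phi(i,j)=\phi(i',j)+\phi(i,j-1),\qquad j\ge1.
\end{equation}
In every column, for $j\ge1$,
\begin{equation}\label{eq:recover}
y_i^j=\frac{\sigma_i}{\lambda}\Big(\frac{\phi(i,j)}{\phi(i,j-1)}-1\Big).
\end{equation}
\end{proposition}
\begin{proof}
If $p$ is a head, then $p'$ is either a boundary point or a head whose upwind neighbor is $p$. Suppose that $y^{j-1}$ has the signs $\sigma_i$. Define positive numbers, first at the heads and then along each block, by
\begin{equation}\label{eq:v}
v_p^j=\frac{v_p^{j-1}}{1+v_p^{j-1}+v_{p'}^{j-1}},\qquad
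v_i^j=\frac{v_i^{j-1}(1+v_{i'}^j)}{1+v_i^{j-1}}.
\end{equation}
Substitution shows that $\sigma_iv_i^j/\lambda$ solves \eqref{eq:scheme}. By uniqueness and induction, the signs are preserved and \eqref{eq:v} holds for the state. This gives \eqref{eq:recover}. It also gives $v_p^j=v_p^0/(1+j(v_p^0+v_{p'}^0))$, and hence the formula for $\phi(p,j)$.

For the other columns we prove $\phi(i',j)=\phi(i,j)\,v_i^j/(1+v_i^j)$ by induction on $j$. For $j=0$ this is the definition of $c_i$. If it holds for $j-1$, then by \eqref{eq:v}
\[
\phi(i',j)=(1+v_{i'}^j)\frac{v_i^{j-1}}{1+v_i^{j-1}}\,\phi(i,j-1)=v_i^j\,\phi(i,j-1).
\]
Since $\phi(i,j)=(1+v_i^j)\phi(i,j-1)$, both the claim for $j$ and \eqref{eq:pascal} follow.
\end{proof}

\subsection{Discretized data assimilation problem}
In \eqref{eq:P} we take $D_iu=(u_{i+1}-u_i)/h$ and $E_iw=(w_i-w_{i-1})/h$, with $w_0=0$. The matrices $B$ and $R$ are symmetric positive definite, $\alpha,\beta>0$, $\mu\ge0$ and $1\le\gamma\le\infty$. Of the function $H_\gamma$ in \cite[(22)]{DL}, or of $H_\infty$, we use only that it is even, piecewise polynomial, $1$-Lipschitz, nondecreasing and unbounded on $[0,\infty)$, and zero at $0$.

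The data and the tolerance $\varepsilon>0$ are rational. We fix an integer $\Lambda$ that bounds $n$, $N$, $1/\varepsilon$, $h^{\pm1}$, $\Delta t^{\pm1}$, $\alpha$, $\beta$, $\mu$ and the moduli of the entries of $B^{\pm1}$, $R^{-1}$, $u^b$, $\mathbf z$ and $f$. It need not bound $\gamma$.

\begin{lemma}\label{lm:exist}
The function $J_\gamma$ has compact sublevel sets. There is an explicit $M=\Lambda^{O(1)}$ such that some global minimizer satisfies $\|u\|\le M$ and $\|w\|\le2M/h$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:state}, $J_\gamma$ is continuous. On a sublevel set the background term bounds $u$, and the term with $\alpha$ then bounds $w$. Since $J_\gamma(0,0)\le\Lambda^{O(1)}$, minimizers satisfy $\|u\|\le M$ for a fixed power $M$ of $\Lambda$. The projection onto $[-2M/h,2M/h]$ is nonexpansive and fixes $0$ and all $D_iu$. Applying it to each $w_i$ therefore increases no term of $J_\gamma$.
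\end{proof}

In Sections 3 and 4 we assume:
\begin{enumerate}
\item[(H1)] $f=0$;
\item[(H2)] $R$ is diagonal;
\item[(H3)] $(B^{-1})_{ik}=0$ for $|i-k|>b$.
\end{enumerate}

\section{Rounded data assimilation problem}

We now replace \eqref{eq:P} by a problem in which every constraint involves only the four corners of one \emph{square} of the grid. Let $\delta=\Lambda^{-c}$, with $c$ a sufficiently large absolute integer, and put
\[
\omega=1+\delta,\qquad m_0=2\nu^2+1.
\]
Let $k_1$ be the least integer with $M\omega^{-k_1}\le\delta(1+2\lambda M)^{-N}$, and set
\[
\mathcal U=\{\pm M\omega^{-k}:0\le k\le k_1\},\qquad\mathcal W=\delta\mathbb Z\cap[-2M/h,2M/h].
\]
Both sets have $\Lambda^{O(1)}$ elements. For $u\in\mathcal U^n$ we have $0\le\log\phi\le\Lambda^{O(1)}$. We write $s\approx t$ if $\omega^{-m_0}\le s/t\le\omega^{m_0}$.

\begin{definition}\label{df:label}
A \emph{labelling} gives each node a number $\psi(i,j)=\omega^k$, with $k\in\mathbb Z$, and a \emph{tag} $(\sigma,p,v,v')$, with $\sigma=\pm1$, $1\le p\le n$ and $v,v'\in\lambda|\mathcal U|\cup\{0\}$. Each node $(i,0)$ also receives a \emph{window}, consisting of values $u_k\in\mathcal U$ and $w_k\in\mathcal W$ for the indices with $|k-i|\le b+1$. The labelling is \emph{admissible} if the following rules hold.
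\begin{enumerate}
\item Adjacent windows agree where they overlap, so that they define a pair $(u,w)$.
\item For $j\ge1$ the tags of $(i,j)$ and $(i,j-1)$ agree. The tag of $(i,0)$ is $(\sigma_i,i,v_i^0,v_{i'}^0)$ if $i$ is a head of $u$, and is that of $(i',0)$ otherwise.
\item If $(i,j)$ has the tag $(\sigma,p,v,v')$, then
\[
\psi(i,j)\approx\begin{cases}\Phi_j(v,v')&\text{if }i=p,\\(1+1/v_i^0)\,\psi(i-\sigma,0)&\text{if }i\ne p,\ j=0,\\\psi(i-\sigma,j)+\psi(i,j-1)&\text{if }i\ne p,\ j\ge1.\end{cases}
\]
\end{enumerate}
Its \emph{cost} is the expression \eqref{eq:P}, with $y_i^j$ for $j\ge1$ computed from \eqref{eq:recover} using $\psi$ in place of $\phi$.
\end{definition}

Admissibility can be checked square by square. By (H2) and (H3), each term of the cost depends on one window or on two vertically adjacent labels. Assigning each term to a fixed square that contains its nodes, we write the cost as a sum over squares.

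\subsection{Consistency of the rounding}
For a residue $\tau$ modulo $m_0$, let $\lfloor t\rfloor_\tau$ be the largest $\omega^k\le t$ with $k\equiv\tau$.

\begin{proposition}\label{pr:round}
The following statements hold.
\begin{enumerate}
\item[(a)] There is $(\hat u,\hat w)\in\mathcal U^n\times\mathcal W^{n-1}$ with $J_\gamma(\hat u,\hat w)\le\min J_\gamma+\varepsilon/3$.
\item[(b)] For every $\tau$, the tags and windows of $(\hat u,\hat w)$ and the numbers $\psi=\lfloor\phi\rfloor_\tau$, where $\phi$ is the potential of $\hat u$, form an admissible labelling $\chi_\tau$.
\item[(c)] The cost of any admissible labelling differs by at most $\varepsilon/3$ from the value of $J_\gamma$ at the pair it defines.
\end{enumerate}
\end{proposition}
\begin{proof}
As a function of independent variables $(\mathbf y,u,w)$ of size $\Lambda^{O(1)}$, the cost has Lipschitz constant $\Lambda^{O(1)}$. In (a) and (c) it is thus enough to control these variables within $\Lambda^{O(1)}\delta$, with an exponent independent of $c$.

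(a) Take the minimizer of Lemma~\ref{lm:exist} and round $w$ to $\mathcal W^{n-1}$. Raise all moduli $|u_i|<M\omega^{-k_1}$ to $M\omega^{-k_1}$. By Lemma~\ref{lm:state} the state moves by at most $\delta$. Then round all moduli up to $|\mathcal U|$, keeping the signs. This changes each $c_i$ by a factor in $[\omega^{-n},\omega^n]$ and each $\phi(p,j)$ by a factor in $[\omega^{-N},\omega^N]$. As \eqref{eq:pascal} has positive coefficients, every value of $\phi$ changes by a factor in $[\omega^{-\nu},\omega^\nu]$. By \eqref{eq:recover} the state moves by at most $(M+1/\lambda)(\omega^{2\nu}-1)$.

(b) By Proposition~\ref{pr:hopf}, $\phi$ satisfies rule (3) with equality. Rounding multiplies each side by a factor in $(\omega^{-m_0},1]$.

(c) By rules (1) and (2), the tags describe the blocks of $u$. Induction on $|i-p|+j$ gives $|\log_\omega(\psi/\phi)|\le m_0(|i-p|+j+1)\le m_0\nu$. Hence the state used in the cost is within $(M+1/\lambda)(\omega^{2m_0\nu}-1)$ of $\mathbf y(u)$.
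\end{proof}

\section{Dynamic programming along characteristics}

Our aim in this section is to find an admissible labelling that costs no more than one of the labellings $\chi_\tau$. The method rests on three constructions:
\begin{enumerate}
\item a low-dimensional approximation of the kernel of \eqref{eq:pascal};
\item a forest of backward characteristics whose labelled paths have short codes;
\item dynamic programming over the regions bounded by coded paths.
\end{enumerate}

\subsection{Kernel properties}
Fix integers $0\le X,S\le\nu$ and let $I=\{-\nu,\dots,X\}$. For integers $0\le x\le X$, $0\le s\le S$ and $l\le x$, put
\[
G_{x,s}(l)=\binom{X-x+S-s}{S-s}\binom{x-l+s}{s}\Big/\binom{X-l+S}{S},
\]
and put $G_{x,s}(l)=0$ for $x<l\le X$. This is the fraction of the monotone lattice paths from $(l,0)$ to $(X,S)$ that pass through $(x,s)$. In particular $0\le G_{x,s}\le1$.

\begin{lemma}\label{lm:rank}
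There is an absolute integer $C_0$ with the following property. For every $L\ge1$ there is a linear space $V$ of functions on $I$, containing the constants and of dimension $O(L\log\nu)$, such that
\[
s\ge C_0L\quad\text{and}\quad G_{x,s}(0)\ge e^{-L}\qquad\Longrightarrow\qquad\min_{g\in V}\|G_{x,s}-g\|\le e^{-L}.
\]
\end{lemma}
\begin{proof}
Let $d(l)=\min\{|l|,X-l\}$. Partition $I$ into the $O(L)$ singletons with $d(l)<C_0L$ and $O(\log\nu)$ intervals $I'$ such that $\operatorname{diam}I'\le d(l)/16$ for all $l\in I'$. Let $V$ consist of the functions that are arbitrary on the singletons and are polynomials of degree at most $C_1L$ on each $I'$. The constants $C$ below do not depend on $C_0$ or $C_1$, which are chosen large.

Write $G=G_{x,s}$ and fix $I'$. If $G<e^{-L}$ on $I'$, we approximate it there by $0$. Otherwise choose $l^*\in I'$ with $G(l^*)\ge e^{-L}$, and set
\[
d=d(l^*)\ge C_0L,\qquad r=x-l^*\ge0,\qquad T=X+S-l^*\ge d.
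\]

\emph{Step 1: the ratio of consecutive values.} For $l\le x$ we have $G(l-1)/G(l)=1+\rho(l)$, where
\[
\rho(\zeta)=\frac{\ell(\zeta)}{(x+1-\zeta)(X+S+1-\zeta)},\qquad\ell(\zeta)=s(X+1-\zeta)-S(x+1-\zeta).
\]
The affine function $\ell$ has slope $S-s\ge0$, so $G$ is unimodal. Since $G\le1$ and $G(0),G(l^*)\ge e^{-L}$, the total variation of $\log G$ between $0$ and $l^*$ is at most $2L$.

Consider the integers between $0$ and $l^*$ whose distance to $l^*$ lies in $[d/8,d/4]$, and those for which it lies in $[3d/8,d/2]$. Each of these two sets contains a point where $|\log(1+\rho)|\le CL/d$, and hence $|\rho|\le CL/d$. At both points $|\ell|\le CL(r+d)T/d$, and they are at least $d/8$ apart. As $\ell$ is affine,
\begin{equation}\label{eq:ell}
|\ell(\zeta)|\le\frac{CL(r+d)T}{d}\quad\text{for complex }|\zeta-l^*|\le d,\qquad S-s\le\frac{CL(r+d)T}{d^2}.
\end{equation}

\emph{Step 2: $r\ge d/2$.} Suppose not. Then $X-x\ge(X-l^*)/2\ge d/2$. By \eqref{eq:ell}, $s(X-x)=\ell(x+1)\le CLT$ and $S-s\le CLT/d$. Therefore
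\[
T=(X-l^*)+s+(S-s)\le CLT\Big(\frac1s+\frac1d+\frac1d\Big)\le\frac{3C}{C_0}\,T,
\]
which is false for large $C_0$.

\emph{Step 3: analytic continuation.} On the disc $|\zeta-l^*|\le d/4$, Step 2 gives $\operatorname{Re}(x+1-\zeta)\ge(r+d)/6$. We also have $\operatorname{Re}(X+S+1-\zeta)\ge3T/4$ there. Thus $|\rho(\zeta)|\le CL/d\le1/2$ on the disc.

At the integers $l\le x$, and so on $I'$, the function $G$ coincides with
\[
g(\zeta)=\text{const}\cdot\prod_{t=x+1}^{X}(t-\zeta)\Big/\prod_{t=x+s+1}^{X+S}(t-\zeta),
\]
which has no zero or pole in the disc. In the two sums that form $g'/g$, replace each term $1/(t-\zeta)$ by its integral over $[t,t+1]$. The error in each sum is at most $\int_{x+1}^\infty(t-\operatorname{Re}\zeta)^{-2}\,dt\le6/d$. The integrals add up to a holomorphic branch of $-\log(1+\rho)$. This branch is real on the real axis, so it is the principal one. It follows that $|g'/g|\le CL/d$ on the disc, and $g(l^*)\le1$ yields $|g|\le e^{CL}$ there.

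Finally, $I'$ lies within $d/16$ of $l^*$. By Cauchy's estimates, the Taylor polynomial of degree $k$ at $l^*$ has error at most $e^{CL}4^{-k}$ on $I'$. For $k=\lfloor C_1L\rfloor$ this is at most $e^{-L}$.
\end{proof}

\subsection{Backward characteristics}
From now on the signs, blocks and potential are those of the unknown point $\hat u$. A node $Q=(i,j)$ is \emph{regular} if $j\ge1$ and $i$ is not a head. For such a node put
\[
a(Q)=\frac{\phi(i',j)}{\phi(i,j)}=1-\frac{\phi(i,j-1)}{\phi(i,j)}.
\]
Let thresholds $\theta_k\in[0,1)$, $|k|\le\nu$, be given. The \emph{characteristic} from a node $P$ is the path that moves from a regular node $Q=(i,j)$ to $(i',j)$ if $\theta_{\sigma_ii+j}<a(Q)$, and one row down in every other case. It stops on reaching row $0$, in a column called its \emph{foot}. It stays in one block, and the index $\sigma_ii+j$ drops by one at each step.

We write the formulas for a positive block with head $p$; negative blocks are treated by reflection. Let $W(P,Q)$ be the number of paths from $P$ to $Q$ with steps to the left or down, and let $K(Q,l)=W(Q,(l,1))\le2^\nu$. By \eqref{eq:pascal}, at regular nodes
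\begin{equation}\label{eq:green}
\phi(Q)=\phi_0(Q)+\sum_{l>p}K(Q,l)\,c_l,
\end{equation}
where $\phi_0\ge0$ solves \eqref{eq:pascal} with the same head column and with zero data in the rest of row $0$.

To choose the thresholds we use Nisan's theorem \cite{Nisan}. Given $k$, $t$, $Z$ and $\delta$, it provides a polynomial-time map from seeds of $O((t+\log(kZ/\delta))\log k)$ bits to sequences of $k$ words of $t$ bits, with the following property. For every branching program of width $Z$ that reads the words once, in order, the acceptance probabilities under a uniform seed and under independent uniform words differ by at most $\delta$.

We take $k=2\nu+1$, $t=\lceil\log_2(1/\delta)\rceil$ and $Z=O(\nu)$, and read the words as the binary fractions $\theta_\nu,\dots,\theta_{-\nu}$. The seeds have $O(\log^2\Lambda)$ bits, and the generator does not depend on $\hat u$.

\begin{lemma}\label{lm:seed}
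For some seed the following holds. If $P$ is regular, its characteristic has foot $\xi$, and $Q=(i,j)$ is a regular node on it, then
\begin{equation}\label{eq:good}
\frac{W(P,Q)\phi(Q)}{\phi(P)}\ge\delta,\qquad\frac{W(P,Q)K(Q,\xi)}{K(P,\xi)}\ge\delta,\qquad|\theta_{\sigma_ii+j}-a(Q)|>3\delta.
\end{equation}
\end{lemma}
\begin{proof}
First let the thresholds be independent and uniform on $[0,1)$. The transition probabilities telescope, so the first quotient is the probability that the characteristic visits $Q$. If a pair $(P,Q)$ violates the first inequality, this visit has probability less than $\delta$.

There are $K(P,\xi)$ possible characteristics with foot $\xi$. For $\xi>p$ each has probability $c_\xi/\phi(P)$. For $\xi=p$ each has probability $\phi(p,k)/\phi(P)$, where $k$ is the row in which it meets the head column, and $1\le\phi(p,k)\le\nu$ by \eqref{eq:Phi}. In both cases each has probability at most $\nu/K(P,\xi)$. If a triple $(P,Q,\xi)$ violates the second inequality, the probability of visiting $Q$ and ending at $\xi$ is therefore less than $\nu\delta$. The third inequality fails at a given $Q$ with probability at most $6\delta$.

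We have listed $O(\nu^5)$ bad events. Truncating the thresholds to $t$ bits changes the probability of each by $O(\nu\delta)$. Each is recognized by a branching program of width $O(\nu)$, which stores the current column and a bounded number of flags. Under a uniform seed their union thus has probability $O(\nu^6\delta)<1$.
\end{proof}

Fix such a seed, and let $L=\lceil\log(16/\delta^2)\rceil$ and $j_0=C_0L+1$. We give each node with $j\ge1$ a \emph{parent}. For $j>j_0$ it is the next node of the characteristic, and for $j\le j_0$ it is the node below. Let $\Gamma_P$ be the path of successive parents from $P$ to row $0$.

\begin{proposition}\label{pr:list}
Without knowledge of $(\hat u,\hat w)$, one can construct in $\Lambda^{O(b+\log^2\Lambda)}$ operations a list $\mathcal L$ of labelled paths with the following property. For some $\tau$, the list contains every path $\Gamma_P$ with the labels given by $\chi_\tau$.
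\end{proposition}
\begin{proof}
\emph{Codes.} A code consists of:
\begin{itemize}
\item a seed, a residue $\tau$, a node $P$, a tag $(\sigma,p,v,v')$ and a window;
\item $j_0+1$ integer powers of $\omega$;
\item a vector $c'\ge0$ with $O(L\log\nu)$ nonzero entries, each an integer power of $1+\delta/8$.
\end{itemize}
All exponents have modulus $\Lambda^{O(1)}$. Hence there are $\Lambda^{O(b+\log^2\Lambda)}$ codes.

To decode, solve \eqref{eq:pascal} from column $p$ in the direction $\sigma$, with head column $\Phi_j(v,v')$ and with the data $c'$ in the rest of row $0$. Call the solution $\phi'$. It is positive for $j\ge1$. Follow the parents from $P$, using $\phi'$ in place of $\phi$. Give every node of this path the tag. Put $\psi=\lfloor\phi'\rfloor_\tau$ in the rows $j>j_0$, use the listed powers of $\omega$ in the rows $j\le j_0$, and attach the window to the last node. Codes for which this makes no sense are discarded. The remaining ones produce $\mathcal L$.

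\emph{Choice of $\tau$.} There are at most $\nu^2$ nodes. So some residue $\tau$ differs modulo $m_0$ from all the integers $\lfloor\log_\omega\phi(Q)\rfloor$ and $\lfloor\log_\omega\phi(Q)\rfloor+1$. For this residue,
\begin{equation}\label{eq:close}
\omega^{-1}\le\phi'(Q)/\phi(Q)\le\omega
\end{equation}
implies $\lfloor\phi'(Q)\rfloor_\tau=\lfloor\phi(Q)\rfloor_\tau$.

\emph{A code for $\Gamma_P$.} Use the fixed seed and this $\tau$, and copy from $\chi_\tau$ the tag, the window and the values in the rows $j\le j_0$. If $P=(i_P,j_P)$ lies in a head column or $j_P\le j_0$, then $c'=0$ works.

Otherwise let $\xi$ be the foot of the characteristic from $P$. The part of $\Gamma_P$ in the rows $j\ge j_0$ is an initial piece of this characteristic. Apply Lemma~\ref{lm:rank} with $X=i_P-\xi$ and $S=j_P-1$. For a regular node $Q=(i,j)$ on that piece,
\[
G_Q(l):=\frac{W(P,Q)K(Q,l)}{K(P,l)}=G_{i-\xi,\,j-1}(l-\xi).
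\]
We have $j-1\ge C_0L$, and $G_Q(\xi)\ge\delta\ge e^{-L}$ by \eqref{eq:good}. Thus all these functions $G_Q$ lie within $e^{-L}$ of one space $V$, translated by $\xi$.

Put $\pi_l=K(P,l)c_l/\phi(P)$ for $p<l\le i_P$. By \eqref{eq:green}, $\sum\pi_l\le1$. Carath\'eodory's theorem for cones gives $\pi'\ge0$, with at most $\dim V$ nonzero entries, such that $\sum(\pi'_l-\pi_l)g(l)=0$ for all $g\in V$. In particular $\sum\pi_l'\le1$. Let $c_l'=\pi_l'\phi(P)/K(P,l)\le\phi(P)$. Then \eqref{eq:green} yields
\[
\frac{W(P,Q)}{\phi(P)}\,|\phi'(Q)-\phi(Q)|=\Big|\sum_l(\pi'_l-\pi_l)G_Q(l)\Big|\le2e^{-L}.
\]
By the first inequality in \eqref{eq:good}, $|\phi'(Q)/\phi(Q)-1|\le\delta/8$.

Now round each nonzero $c'_l$ up to the next power of $1+\delta/8$ that is at least $\delta2^{-\nu}/(16\nu)$. Since $K\le2^\nu$ and $\phi\ge1$, the relative error stays below $\delta/2$. Also $\phi'=\phi$ in the head column. Hence \eqref{eq:close} holds at all nodes of $\Gamma_P$ with $j\ge j_0$.

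It remains to see that the decoder follows $\Gamma_P$. At a regular node $Q$ of $\Gamma_P$ with $j>j_0$, either $a(Q)$ or $1-a(Q)$ is the ratio of the values of $\phi$ at the parent of $Q$ and at $Q$. Both nodes satisfy \eqref{eq:close}. So passing from $\phi$ to $\phi'$ changes $a(Q)$ by at most $\omega^2-1\le3\delta$. By the last inequality in \eqref{eq:good}, the decoder selects the same parent. It therefore reproduces $\Gamma_P$ and its labels.
\end{proof}

\subsection{Convergence analysis}
The next lemma assembles a labelling of the whole grid from the list.

\begin{lemma}\label{lm:dp}
From $\mathcal L$ one can compute, in $(\Lambda|\mathcal L|)^{O(1)}$ operations, an admissible labelling whose cost is at most that of the labelling $\chi_\tau$ of Proposition~\ref{pr:list}.
\end{lemma}
\begin{proof}
A grid edge is \emph{interior} if it lies between two squares. The \emph{cut} of a set $\Omega$ of squares consists of the interior edges with exactly one side in $\Omega$. It determines $\Omega$ up to complementation. Let $\partial\Omega$ be the set of endpoints of the cut. It contains every node shared by a square in $\Omega$ and a square outside $\Omega$.

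\emph{The table.} A \emph{leaf} is a square whose four corners carry labels that obey the rules on that square, each taken from the initial node of a listed path. A \emph{state} is a nonempty set $\Omega$ with labels on $\partial\Omega$, obtained as follows. The cut of $\Omega$ is the set of interior edges of $\Gamma$, or of the symmetric difference $\Gamma\triangle\Gamma'\triangle\{e\}$, where $\Gamma,\Gamma'\in\mathcal L$ and $e$ is an edge joining their initial nodes. The labels are read from these paths, which must agree at common nodes. There are $O(|\mathcal L|^4)$ leaves and states.

We process the states by increasing $|\Omega|$. For each one we try all partitions of $\Omega$ into at most four leaves or previously filled states whose prescribed labels agree with each other and with those on $\partial\Omega$. We glue their stored labellings and store the cheapest result, if there is one. A node shared by two parts has a prescribed label in both. So the gluing is well defined, the rules hold on every square of $\Omega$, and the costs add. The output is the entry of the set of all squares.

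\emph{A decomposition found by the table.} The parent edges and the edges of row $0$ form a spanning tree of the grid. By planar duality, the other edges define a spanning tree on the faces, which we root at the outer face. For a square $F$, let $\Omega_F$ consist of $F$ and its descendants, and let $e=QQ'$ be the edge between $F$ and its parent face. The edges that separate $\Omega_F$ from the other faces form the fundamental cycle of $e$. Since no edge of row $0$ is interior, the cut of $\Omega_F$ is the set of interior edges of $\Gamma_Q\triangle\Gamma_{Q'}\triangle\{e\}$. Moreover, $\Omega_F$ is the disjoint union of $\{F\}$ and at most three sets $\Omega_{F'}$.

To treat the root, list the nodes on the left, top and right sides in order as $Q_0=(1,0),Q_1,\dots,Q_k=(n,0)$. Let $\Omega_t$ be the subtree attached to the outer face across $Q_{t-1}Q_t$, or the empty set if this is a parent edge. In both cases its cut is the set of interior edges of $\Gamma_{Q_{t-1}}\triangle\Gamma_{Q_t}$. The sets $\Omega_t$ partition the squares, and cuts of disjoint sets add modulo $2$. Hence the cut of $\Omega_1\cup\dots\cup\Omega_t$ is the set of interior edges of $\Gamma_{Q_t}$.

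By Proposition~\ref{pr:list}, all the sets $\Omega_F$ and all the nonempty unions $\Omega_1\cup\dots\cup\Omega_t$ are states when labelled by $\chi_\tau$. Every square labelled by $\chi_\tau$ is a leaf. Induction along the above partitions shows that each of these states is filled, at a cost no larger than that of $\chi_\tau$ on its squares.
\end{proof}

\begin{algorithm}[ht]
\caption{Global minimization of $J_\gamma$}\label{alg}
\begin{algorithmic}[1]
\State Compute $M$, $\delta$, $\mathcal U$ and $\mathcal W$ from the data and $\varepsilon$.
\State Decode all codes to obtain the list $\mathcal L$ of Proposition~\ref{pr:list}.
\State Fill the table of Lemma~\ref{lm:dp}.
\State Return the pair $(u,w)$ defined by the resulting labelling.
\end{algorithmic}
\end{algorithm}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume \textup{(H1)--(H3)}, and let $1\le\gamma\le\infty$ and $\mu\ge0$. For every set of observed nodes, all data and all step sizes, Algorithm~\ref{alg} returns $(u,w)$ with
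\[
J_\gamma(u,w)\le\min_{\mathbb R^n\times\mathbb R^{n-1}}J_\gamma+\varepsilon.
\]
It is deterministic and performs $\Lambda^{O(b+\log^2\Lambda)}$ operations on rational numbers whose length is polynomial in $\Lambda$ and in the length of the input.
\end{theorem}
\begin{proof}
Let $\chi$ be the computed labelling. By Proposition~\ref{pr:round} and Lemma~\ref{lm:dp},
\[
J_\gamma(u,w)\le\operatorname{cost}(\chi)+\frac\varepsilon3\le\operatorname{cost}(\chi_\tau)+\frac\varepsilon3\le J_\gamma(\hat u,\hat w)+\frac{2\varepsilon}3\le\min J_\gamma+\varepsilon.
\]
The operation count follows from Proposition~\ref{pr:list} and Lemma~\ref{lm:dp}. All powers have exponents of size $\Lambda^{O(1)}$. Each value of $\phi'$ is a combination of at most $\nu$ boundary values with integer coefficients at most $2^\nu$, and each cost is a sum of polynomially many terms. So all numbers have polynomial length.
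\end{proof}

The theorem also makes local methods globally reliable. We call a point stationary if the Clarke subdifferential of $J_\gamma$ contains zero there.

\begin{corollary}
Assume \textup{(H1)--(H3)}. As $\varepsilon\to0$, the outputs of Algorithm~\ref{alg} remain bounded and all their accumulation points are global minimizers. Moreover, there is $\varepsilon_0>0$, depending on the instance, with the following property. If a method that does not increase $J_\gamma$ is started at an output with $\varepsilon<\varepsilon_0$, then each of its stationary accumulation points is a global minimizer.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{th:main}, Lemma~\ref{lm:exist} and continuity. The function $J_\gamma$ is locally Lipschitz and semialgebraic, and such a function takes only finitely many values at its stationary points \cite{BDLS}. Let $\varepsilon_0$ be the gap between the two smallest of these values, or $1$ if there is only one.
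\end{proof}

\section{Local minima and necessity of the hypotheses}

We finish by showing that stationarity is much weaker than the conclusion of Theorem~\ref{th:main}, and that none of (H1)--(H3) can be omitted. Let $n=2m$, $h=\Delta t=1$, $\alpha=\beta=1/(10n)$ and $0\le\mu\le1$. Let $\gamma$ be arbitrary, $N\ge4$, and $f^j=0$ for $j\le4$. For $x\in\{0,1\}^m$ define $u^x$ by $u^x_{2k-1}=0$ and $u^x_{2k}=(1+x_k)/4$. Put
\[
J^0(u)=\kappa\sum_{k=1}^m\big[(4u_{2k}-4)^2+(1-24y_{2k}^4)^2-13\big]+\kappa'\sum_{k=1}^mu_{2k-1}^2,
\]
where $y^4$ is the state in row $4$. Up to a constant, this is a data assimilation cost with diagonal $B$ and $R$.

\begin{lemma}\label{lm:wells}
For $0<\varrho<1/10$ there are $\kappa,\kappa'\le(m/\varrho)^{O(1)}$ such that $J^0\ge-1/10$ everywhere, $J^0(u^x)=0$ for all $x$, and $J^0(u)\ge m^2+1$ whenever $\|u-u^x\|\ge\varrho$ for all $x$.
\end{lemma}
\begin{proof}
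If the odd entries of $u$ vanish and $u_{2k}=t$, then $y_{2k}^4=t/(1+4|t|)$. The $k$-th bracket is then a function $Y(t)$, and direct calculation gives
\[
Y(t)=\Big(\frac{(4t-1)(4t-2)}{1+4t}\Big)^2\quad\text{for }t\ge0,\qquad Y(t)\ge4\quad\text{for }t\le0.
\]
So $J^0(u^x)=0$ and $Y(t)\ge C^{-1}\min\{1,\operatorname{dist}(t,\{1/4,1/2\})\}^2$.

Let $\kappa'\ge\kappa\ge m^2+1$ and suppose that $J^0(u)<m^2+1$. Then $\|u\|\le4m$. Put $o=\max_k|u_{2k-1}|$. By Lemma~\ref{lm:state}, setting the odd entries to zero changes the sum of the brackets by at most $Ao$, where $A\le Cm^{O(1)}$. For $\kappa'\ge5A^2\kappa^2$ we obtain
\[
J^0(u)\ge\kappa\sum_kY(u_{2k})+\kappa'o^2-A\kappa o\ge\kappa\sum_kY(u_{2k})+\frac{\kappa'}2o^2-\frac1{10}.
\]
If $\kappa\ge Cm^2/\varrho^2$, this forces $\|u-u^x\|<\varrho$ for some $x$.
\end{proof}

\begin{theorem}\label{th:hard}
The following statements hold for instances with $\Lambda\le Cn^{O(1)}$.
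\begin{enumerate}
\item[(a)] With $f=0$ and diagonal $B$ and $R$, the cost $J_\gamma$ can have $2^{n/2}-1$ local minimizers whose values exceed $\min J_\gamma+1/2$.
\item[(b)] Finding a point with $J_\gamma\le\min J_\gamma+1/4$ is NP-hard in each of the following cases:
\textup{(i)} $f=0$ and $R$ is diagonal;
\textup{(ii)} $f=0$ and $B$ is diagonal;
\textup{(iii)} $B$ and $R$ are diagonal.
\end{enumerate}
\end{theorem}
\begin{proof}
We add to $J^0$ the terms of \eqref{eq:P} that involve $w$, and a continuous function $q(u)\ge0$ such that
\begin{equation}\label{eq:q}
|q(u)-\bar q(x)|\le1/10\qquad\text{for }\|u-u^x\|\le\varrho,
\end{equation}
where $\bar q$ takes integer values in $[0,m^2]$. The sum will equal $J_\gamma$ up to a known constant, which we ignore. The terms involving $w$ are nonnegative, and they add up to at most $1/10$ at $(u^x,0)$. By Lemma~\ref{lm:wells}, the minimum over $\|u-u^x\|\le\varrho$ is attained in the interior and lies within $1/5$ of $\bar q(x)$. The global minimum lies within $1/5$ of $\min\bar q$.

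For (a), take $q=\sum_k(4u_{2k}-1)^2$ and $\bar q(x)=\sum_kx_k$, with $\varrho=1/(Cm)$.

For (b), take a graph on $\{1,\dots,m\}$, $m\ge2$, and let $\bar q(x)=\sum_{kl}(x_k+x_l-1)^2$, summed over its edges. This counts the uncut edges, so computing $\min\bar q$ is NP-hard \cite{GJS}. Rounding the value at a $1/4$-optimal point gives $\min\bar q$. It remains to realize \eqref{eq:q}.

In cases (i) and (ii) take $q=\sum_{kl}(4u_{2k}+4u_{2l}-3)^2$ and $\varrho=1/(Cm^2)$. In (i) we absorb $q$ into the background term by completing the square. In (ii) we combine $q$ with half of the background term and regard the result as an observation of $y^0$ with correlated errors.

In case (iii) we use the forcing to bring each sum $x_k+x_l$ to a single node. Let $\eta$ be a sufficiently small fixed power of $1/m$, and let $\varrho=\eta^3$. For $y^{j-1}\ge0$ the scheme reads
\begin{equation}\label{eq:pos}
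y_i^j=\frac{y_i^{j-1}(1+y_{i-1}^j)+f_i^j}{1+y_i^{j-1}}.
\end{equation}

\emph{Initialization.} For $u=u^x$ the odd entries of $y^4$ vanish, and $y_{2k}^4$ is $1/8$ or $1/6$ according as $x_k$ is $0$ or $1$. Let $f^5$ be $0$ at odd nodes and $1+\eta^2$ at even nodes, so that $y_{2k}^5$ is $1+8\eta^2/9$ or $1+6\eta^2/7$. Let $f^6$ be $\eta$ at odd nodes and $\eta-1-8\eta^2/9$ at even nodes. Then
\[
y^6=\eta\mathbf 1+\rho\zeta,\qquad\zeta_{2k-1}=0,\quad\zeta_{2k}=x_k,\qquad\rho=-\frac{\eta^2}{63+27\eta^2}.
\]
For $\|u-u^x\|\le\varrho$ the same holds with an error $O(\eta)$ in $\zeta$, by Lemma~\ref{lm:state}.

\emph{Pulses.} For $0\le t\le3$, consider the two steps whose forcing carries $\eta\mathbf 1$ to $\eta\mathbf 1+te_i$ and back to $\eta\mathbf 1$. Near these states, \eqref{eq:pos} defines a map whose first and second derivatives are bounded in the maximum norm, uniformly in $n$. Its linearization is
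\[
(1+y_i^{j-1})\,\dot y_i^j=y_i^{j-1}\dot y_{i-1}^j+(1+y_{i-1}^j-y_i^j)\,\dot y_i^{j-1}.
\]
If $\|\zeta\|\le1/(C\eta)$, the states stay positive. The two steps then send $\eta\mathbf 1+\rho\zeta$ to $\eta\mathbf 1+\rho(T_{i,t}\zeta+O(\eta\|\zeta\|))$, where $T_{i,t}$ changes at most two entries:
\[
\zeta_i\leftarrow\frac{t\zeta_{i-1}+(1-t)\zeta_i}{1+t},\qquad\zeta_{i+1}\leftarrow(1+t)\zeta_{i+1}.
\]
Here $\zeta_0=\zeta_{n+1}=0$.

\emph{Elementary operations.} Write $s_k=\zeta_{2k}$. The map $T_{2k-1,1}$ overwrites $\zeta_{2k-1}$ with $s_{k-1}/2$ and doubles $s_k$. Following it by $T_{2k,1/3}$ or by $T_{2k,3}$ gives, respectively,
\[
\mathsf P:\ s_k\leftarrow s_k+s_{k-1}/8,\qquad\mathsf R:\ s_k\leftarrow-s_k+3s_{k-1}/8.
\]
Thus $\mathsf P^8$ adds $s_{k-1}$ to $s_k$, the word $\mathsf P^3$ followed by $\mathsf R$ negates $s_k$, and $\mathsf R^2$ fixes $s_k$.

A \emph{sweep} runs through $k=1,\dots,m$. It applies one of the first two words at one index and $\mathsf R^2$ at all the others. In a sweep each odd entry is multiplied by a bounded factor and is then overwritten before it is read. Every product of consecutive pulses within a sweep has norm $O(1)$, since it contains at most two incomplete words and one complete word other than $\mathsf R^2$. With sweeps we can add $s_{k-1}$ to $s_k$ or subtract it.

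\emph{Edges.} For an edge with $k<l$ we make four passes.
\begin{enumerate}
\item Add $s_{i-1}$ to $s_i$ for $i=k+1,\dots,l$.
\item Undo these additions for $i=l-1,\dots,k+1$.
\item Add $s_{i-1}$ to $s_i$ for $i=k+2,\dots,l-1$.
\item If $l>k+1$, subtract $s_{l-1}$ from $s_l$.
\end{enumerate}
Apart from the errors, $s_l=x_k+x_l$ at the time $j(k,l)$ now reached. We undo the four passes and go on to the next edge.

There are $m^{O(1)}$ pulses in all. A complete treatment of an edge fixes $s$, and any portion of a pass acts on $s$ with norm $O(m)$. So every product of consecutive maps $T_{i,t}$ has norm $m^{O(1)}$. By induction on the pulses, $\|\zeta\|\le m^{O(1)}$ and the accumulated error is at most $\eta\,m^{O(1)}$, with exponents independent of $\eta$. Hence
\[
q(u)=\rho^{-2}\sum_{kl}\big(y_{2l}^{\,j(k,l)}-\eta-\rho\big)^2
\]
satisfies \eqref{eq:q}. This is an observation term with diagonal $R$, and all the data are polynomially bounded.
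\end{proof}

\end{document}
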